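# Bounded Regret in Multi-Stage Decentralized Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A college that admits students in several rounds must choose each batch of offers before it learns how popular it is. Dai and Jordan proposed making these choices by minimizing a stage-wise variational loss. We show that their loss can forfeit a constant fraction of the payoff, however it is tuned. We construct a replacement that has no tuning parameter and competes with every adaptive strategy. With $K$ stages and quota $q$, its regret is $O(\sqrt q)$ in all markets. The regret falls to $O(\delta^{-K}\log^{K-1}q)$ when each stage leaves a relative uncertainty $\delta$ about the yield. When this uncertainty is transient, the regret is $O(K^2/\delta)$, whatever the size of the market. For fixed $K$, all three rates are sharp relative to the fluid benchmark. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm improves the exponent in the first or the third regret bound.

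## 1 Introduction

College admissions and academic hiring usually run without a clearinghouse. Institutions send offers, collect irrevocable answers, and then turn to the candidates who are left. An offer made early risks overfilling the class, while an offer made late may find the candidate gone. Following Dai and Jordan [6], we call the institutions *agents* and the candidates *arms*, and we say that an agent *pulls* an arm when it makes an offer.

An agent faces two kinds of uncertainty. Each arm's answer is random, and an unknown state, such as the college's popularity this year, moves all acceptance probabilities together. The first kind alone makes enrollment fluctuate on the order of $\sqrt q$ around a quota $q$. One might expect a strategy that plans with expected enrollments to lose a comparable amount.

We ask two questions. (i) Is there a stage-wise loss whose minimizers are nearly as good as the best adaptive strategy? (ii) How does the attainable accuracy depend on the uncertainty of the state?

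**Our contributions.** The main theorem of [6, Theorem 1] asserts that a loss which penalizes uncertain acceptance yields an optimal strategy. We give a counterexample in which that loss gives up $q/32$ (Proposition 1). Our first contribution is a new variational theorem (Theorem 1). Its loss does not require the current state to be known, and its guarantee is explicit and covers the realized penalty for exceeding the quota. Under transient uncertainty, the regret is bounded independently of the quota and the number of arms. The arms may all be different, and no nondegeneracy or uniqueness condition is needed.

Our second contribution is a set of matching lower bounds (Theorem 2). They identify three regimes for the gap to the fluid benchmark: square-root, polylogarithmic and constant. We also give an algorithm that works with estimated probabilities (Theorem 3), and we identify the correct penalty for uncertain acceptance (Proposition 2).

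**Related work.** Three lines of research are relevant. The first concerns decentralized admissions under aggregate uncertainty. Che and Koh [4] analyze a continuum of students. Dai and Jordan study learning with one stage [5] and with several [6]. The market model and the idea of a stage-wise variational loss come from [6].

The second concerns hiring with uncertain acceptance [7, 9, 11]. It provides multiplicative guarantees when acceptances are independent with known probabilities.

The third concerns fluid relaxations of dynamic programs with $n$ weakly coupled arms. Brown and Zhang treat exogenous signals [2] and prove an $O(\sqrt n)$ gap for policies that use a reoptimized fluid value function [3]. Smaller gaps are known under nondegeneracy [3, 8, 14]. A polylogarithmic gap is known for identical arms when the fluid solution is unique [13]. Those models have per-period budgets rather than a cumulative quota. We borrow the fluid continuation value from this literature, and Theorem 1(a) is the counterpart of its square-root rate. The advance lies in parts (b) and (c).

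The insight that parameter uncertainty can make a fluid prescription very accurate is due to Bassamboo, Randhawa and Zeevi [1], who study a single staffing decision. In our problem the uncertainty scales with the agent's own offers, and each decision changes the pool available later.

## 2 Problem Formulation

**The market.** We take the viewpoint of one agent and omit its index. There are $n$ arms, $K$ stages and an integer quota $q\ge1$. Arm $j$ has utility $u_j=v_j+e_j\in[0,2]$, the sum of a score and a fit. The *pool* $\mathcal A_k$ consists of the arms that are still in the market at stage $k$ and have not been pulled by the agent. Initially $\mathcal A_1=[n]$. As in [6], rival agents enter through exogenous probabilities.

**Timeline of the matching.** At stage $k$ the agent pulls a set $\mathcal B_k\subseteq\mathcal A_k$. A state $\omega_k$ is then drawn from a standard Borel space. Its law, given everything so far, depends only on $h_{k-1}=(\omega_1,\dots,\omega_{k-1})$. Given $\omega_k$ and the past, the arms act independently:

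- a pulled arm $j$ accepts with probability $p_{jk}(h_k)$;
- an unpulled arm $j$ stays in the pool with probability $a_{jk}(h_k)$.

The agent then observes $\omega_k$, the set $\mathcal C_k$ of accepting arms, and the new pool. The remaining quota is $r_1=q$ and $r_{k+1}=r_k-|\mathcal C_k|$. A *strategy* may randomize and may use all earlier observations. We write $\mathbb E_k$ for expectation given the history before stage $k$. In [6], $p_{jk}=\pi_k(\theta_k,v_j)$, where $\pi_k$ is continuous and strictly increasing in a scalar state $\theta_k$.

**Agent's expected payoff.** Fix penalties $\gamma_k\ge0$ and let $\Gamma=\sum_k\gamma_k$. A strategy $\sigma$ earns
$$
\mathcal U(\sigma)=\mathbb E\sum_{k=1}^K\Big[\sum_{j\in\mathcal C_k}u_j-\gamma_k(|\mathcal C_k|-r_k)^+\Big].
$$
Taking $\gamma_k=0$ for $k<K$ charges excess enrollment once. Let $\widetilde{\mathcal U}(\sigma)$ be the same expression with $|\mathcal C_k|$ replaced by $\sum_{j\in\mathcal B_k}p_{jk}$. For $\gamma_k\equiv\gamma$, this is the payoff of [6] averaged over the states. The *regret* of $\sigma$ is $\sup_{\sigma'}\mathcal U(\sigma')-\mathcal U(\sigma)$.

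**Uncertainty of the state.** Write $\omega_k=(z_k,s_k)$ with $s_k\in[0,1]$. The component $z_k$ describes market conditions and may be absent. For $\delta\in(0,1]$ we consider two conditions.

**(C1)** *Uncertain yield.* Given $(h_{k-1},z_k)$, the variable $s_k$ is uniform, and $e^{-\delta s_k}p_{jk}$ is nondecreasing in $s_k$ for every $j$.

**(C2)** *Transience.* Neither $p_{jk}$ nor the conditional law of $\omega_k$ depends on $s_1,\dots,s_{k-1}$, and $a_{jk}$ does not depend on $s_1,\dots,s_k$.

Condition (C1) quantifies the strict monotonicity assumed in [6]. Suppose that $\theta_k$ has conditional density at most $\bar f$ and $\partial_\theta\log\pi_k\ge c>0$. Taking $s_k$ to be the conditional quantile level of $\theta_k$ gives (C1) with $\delta=\min\{1,c/\bar f\}$. If these states are independent and do not affect departures, (C2) holds too. In general, (C2) allows arbitrary dependence among the $z_k$.

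## 3 Learning a Near-Optimal Strategy

Section 3.1 gives the variational formulation and its limits, and Section 3.2 gives the algorithm. All proofs are in the appendix.

### 3.1 Variational formulation

Let $\beta_{jk}$ be half the range of $\pi_k(\cdot,v_j)$. The loss of [6] is
$$
\sum_{j\in\mathcal B}u_j\big[\eta_k\beta_{jk}-\pi_k(\theta_k,v_j)\big]+\gamma\Big(\sum_{j\in\mathcal B}\pi_k(\theta_k,v_j)-r_k\Big)^+ . \tag{1}
$$
Theorem 1 of [6] asserts that, for suitable $\eta_k$ and with high probability, minimizing (1) at the true states maximizes the total expected payoff. The algorithm there substitutes a calibrated state. Both versions can fail.

**Proposition 1.** *For every even $q$ there are a two-stage market satisfying (C1) with $\delta=1/5$ and (C2), and a fixed pair of sets $(\mathcal B_1,\mathcal B_2)$, with the following property. For all true states, all $\eta_1$ and every state substituted in (1), any strategy that minimizes (1) at the first stage has conditional expected payoff at least $q/32$ below that of the fixed pair.*

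**Variational problem.** The loss (1) ignores what an arm would be worth later. We measure this by allowing future arms to be pulled fractionally. Let $\circ$ denote the coordinatewise product and set $V_{K+1}=0$. For $r\in\mathbb R$ and $y\in\mathbb R_+^n$, define
$$
\begin{aligned}
W_k(r,y)&=V_{k+1}(r,y)-\gamma_k(-r)^+,\\
Q_k(x;r,y)&=\mathbb E_k\big[(u\circ p_k)\cdot x+W_k\big(r-p_k\cdot x,\;a_k\circ(y-x)\big)\big],\\
V_k(r,y)&=\max_{0\le x\le y}Q_k(x;r,y).
\end{aligned}\tag{2}
$$
We suppress the dependence of $V_k,Q_k$ on $h_{k-1}$ and of $W_k$ on $h_k$. Our variational loss is
$$
\mathcal L_k[\mathcal B]=-Q_k(\mathbf 1_{\mathcal B};r_k,\mathbf 1_{\mathcal A_k}),\qquad \mathcal B\subseteq\mathcal A_k. \tag{3}
$$
We call $V=V_1(q,\mathbf 1)$ the *fluid benchmark* and $V-\mathcal U(\sigma)$ the *gap* of $\sigma$.

**Theorem 1.** *Every strategy satisfies $\mathcal U\le\widetilde{\mathcal U}\le V$. A strategy that pulls a minimizer of (3) at each stage has gap at most*

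*(a) $K\Gamma\sqrt q$ in every market;*

*(b) $6K\Gamma(3/\delta)^K(1+\log q)^{K-1}$ under (C1);*

*(c) $26K(K+1)\Gamma/\delta$ under (C1) and (C2).*

Three remarks are in order. First, the gap bounds the regret under both $\mathcal U$ and $\widetilde{\mathcal U}$. Second, the bounds hold for any tie-breaking, and they involve neither the number of arms nor a lower bound on the acceptance probabilities.

Third, the obstacle in (c) is that the remaining quota and the remaining pool are dependent, while the state smooths only the former. The proof separates them by adding mean-zero noise. It then compares the pool with a Poisson pool, which can be split between stages without creating new dependence.

**Limits on the accuracy.** Neither condition can be dropped from the corresponding bound.

**Theorem 2.** *(i) Fix $K$ and penalties with $\gamma_K\ge1$. Let $q\ge4$ and $\delta\in(0,1]$. There is a market satisfying (C1) and (C2) in which every strategy has gap at least $\min\{\sqrt q/16,\,1/(256\delta)\}$. If $q\ge\delta^{-4K}$, there is a market satisfying (C1) in which every strategy has gap at least $c_K\delta^{-K}\log^{K-1}q$, where $c_K>0$ depends only on $K$.*

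*(ii) Fix $\varepsilon\in(0,1/2)$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm has regret $O(q^{1/2-\varepsilon}+\delta^{-1+\varepsilon})$ in all markets satisfying (C1) and (C2). This holds even when $K=2$, $\gamma_1=\gamma_2=2$, the market conditions are listed explicitly, and $p_{jk}$ is affine in $s_k$.*

Part (i) concerns the fluid benchmark, while part (ii) concerns the true optimum.

### 3.2 A two-step learning algorithm

Minimizing (3) is a combinatorial problem, and the probabilities may have to be estimated. The following algorithm addresses both points.

> **Algorithm 1.** *Input:* approximations $\hat p_{jk}(h_k),\hat a_{jk}(h_k)\in[0,1]$. At each stage $k$:
>
> **Step 1.** Solve (2) with $\hat p,\hat a$ at $(r_k,\mathbf 1_{\mathcal A_k})$, obtaining a maximizer $\hat x$.
>
> **Step 2.** Pull each arm $j$ independently with probability $\hat x_j$.

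**Theorem 3.** *Let $\mathcal E=\sum_{j,k}\sup_{h_{k-1}}\mathbb E_k\big[|\hat p_{jk}-p_{jk}|+|\hat a_{jk}-a_{jk}|\big]$. In each case of Theorem 1, the gap of Algorithm 1 is at most half the stated bound plus $2K(2+\Gamma)\mathcal E$.*

*Suppose that (C1) and (C2) hold and $(z_1,\dots,z_K)$ takes $D$ values. Then a gap of at most $13K(K+1)\Gamma/\delta+\Gamma+2$ is attained by solving $K$ linear programs, each with $O(nKD(2nK^2)^K)$ variables and constraints.*

For an application, take the model of [6] with independent states and known, state-independent departure probabilities. Suppose that $\pi_k$ is estimated with uniform error $\zeta$, and the law of $\theta_k$ by its empirical distribution over $T$ independent past years. With probability at least $1-\alpha$,
$$
\mathcal E\le nK\Big(\zeta+\sqrt{\log(2K/\alpha)/(2T)}\Big). \tag{4}
$$
Unlike the bounds of Theorem 1, this bound on the estimation error grows with $n$.

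## 4 Strategic Behavior and Economic Implications

Dai and Jordan argue that agents favor arms whose acceptance is stable. The program (2) shows in what sense this is true.

**Proposition 2.** *Assume (C1) and (C2), with no market conditions and with all $p_{jk}>0$. Let $x\ne0$ attain $V_k(r_k,\mathbf 1_{\mathcal A_k})$. There are a nondecreasing price $\lambda(s_k)\in[0,\Gamma]$ and numbers $\mu_j\in[0,2]$ such that, for $j\in\mathcal A_k$, we have $x_j=1$ when*
$$
\mathbb E[p_{jk}]\,(u_j-\mathbb E\lambda)-\operatorname{Cov}(p_{jk},\lambda)-a_{jk}\mu_j
$$
*is positive, and $x_j=0$ when it is negative. Moreover $0\le\operatorname{Cov}(p_{jk},\lambda)\le\Gamma\beta_{jk}/2$, where $\beta_{jk}$ is half the range of $p_{jk}$.*

**The penalty for uncertainty.** An arm is penalized for accepting in those states in which seats are scarce. The range used in (1) gives only an upper bound on this penalty.

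**The value of waiting.** The term $a_{jk}\mu_j$ has no counterpart in (1). It can make an agent wait-list an arm that it prefers, because that arm is likely to remain available.

## 5 Conclusion

A stage-wise variational loss can solve an agent's multi-stage problem to within a constant that does not depend on the size of the market. Uncertainty about the state is what permits this accuracy. Without it, even regret $q^{1/2-\varepsilon}$ is computationally hard.

Several questions remain open. We do not know the best dependence on $K$ in Theorem 1(c), and our linear programs grow exponentially with $K$. We also do not treat rivals who react to the agent's offers.

## A Proofs

### A.1 Proof of Proposition 1

Let $q=n=2M$, so that no penalty is ever paid. The two states are independent and uniform. There are $M$ *early* arms with score $1$ and $M$ *late* arms with score $1/2$. The utilities are distinct numbers in $[1,1.1]$, with the early arms on top. Early arms leave after stage 1, and unpulled late arms stay. The hierarchical structure assumed in [6] therefore holds.

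At stage 1, early arms accept with probability $(3+\theta_1)/8$ and late arms with probability $(4+\theta_1)/40$. At stage 2 the probability is $(3+\theta_2)/8$. Pulling the early arms first and the late arms second earns at least $3M/4$ in all states.

Evaluate (1) at any state $\theta$. The term of an early arm is nonpositive only if $\eta_1\le2(3+\theta)$. The term of a late arm is negative whenever $\eta_1<2(4+\theta)$. Hence a minimizer contains no early arm or contains every late arm. The total payoff is at most $1.1M/2$ in the first case and at most $1.1(M/2+M/8)=11M/16$ in the second. The shortfall is at least $M/16=q/32$. ∎

### A.2 Proof of Theorem 1

#### A.2.1 Properties of the relaxation

**Lemma 1.** *The functions $V_k$ and $W_k$ are jointly concave, positively homogeneous and nondecreasing. They are $\Gamma$-Lipschitz in $r$ and $2$-Lipschitz in each $y_j$. After any history, the expected remaining payoff of any strategy, in either version, is at most $V_k(r_k,\mathbf 1_{\mathcal A_k})$. Under (C2), $W_k$ does not depend on $s_1,\dots,s_k$.*

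*Proof.* Use backward induction. Expectation and maximization over the convex cone $\{0\le x\le y\}$ preserve concavity and homogeneity. Monotonicity follows by keeping $x$ fixed, and stage $k$ adds at most $\gamma_k$ to the slope in $r$. If $y_j$ falls by $t$, reduce $x_j$ and $y_j-x_j$ by amounts summing to $t$, which costs at most $2t$. The maxima exist by continuity, and we take measurable maximizers. The last assertion follows directly from (2).

Given the past, $\mathcal B_k$ and $\omega_k$, the pair $(r_{k+1},\mathbf 1_{\mathcal A_{k+1}})$ has mean
$$
\big(r_k-p_k\cdot\mathbf 1_{\mathcal B_k},\;a_k\circ\mathbf 1_{\mathcal A_k\setminus\mathcal B_k}\big).
$$
By Jensen's inequality, the expected stage payoff in $\mathcal U$ is at most that in $\widetilde{\mathcal U}$. Again by Jensen's inequality, the latter plus the expectation of $V_{k+1}$ is at most $Q_k(\mathbf 1_{\mathcal B_k};r_k,\mathbf 1_{\mathcal A_k})\le V_k(r_k,\mathbf 1_{\mathcal A_k})$. ∎

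Fix a history before stage $k$, write $r=r_k$, and abbreviate $Q_k(x)=Q_k(x;r,\mathbf 1_{\mathcal A_k})$. For $0\le x\le\mathbf 1_{\mathcal A_k}$, pull each arm independently with probability $x_j$ and set
$$
R_k(x)=\mathbb E_k\Big[\sum_{j\in\mathcal C_k}u_j+W_k(r_{k+1},\mathbf 1_{\mathcal A_{k+1}})\Big].
$$

**Lemma 2.** *For all such $x$, we have $0\le Q_k(x)-R_k(x)\le\epsilon_k$, where in cases (a), (b) and (c), respectively,*
$$
\epsilon_k=\tfrac12\Gamma\sqrt q,\qquad \epsilon_k=3\Gamma(3/\delta)^K(1+\log q)^{K-1},\qquad \epsilon_k=26(K-k+1)\Gamma/\delta .
$$

The lower bound is Jensen's inequality. The upper bounds use two elementary facts.

First, assume (C1) and let $m=p_k\cdot x$ for a fixed $x\ge0$. Then $e^{-\delta s_k}m$ is nondecreasing in $s_k$, so
$$
\mathbb P(b<m<b'\mid h_{k-1},z_k)\le\delta^{-1}\log(b'/b),\qquad 0<b<b'. \tag{5}
$$

Second, let $S$ have mean $m$ and be either Poisson or a sum of independent Bernoulli variables. Then $\operatorname{Var}S\le m$ and $\mathbb E(S-m)^4\le3m^2+m$. Since $(t-d)^+\le t^4/(9d^3)$ for $d>0$, either choice of sign gives
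$$
\mathbb E\big(\pm(S-m)-d\big)^+\le\min\Big\{m,\ \frac{\sqrt m}{2},\ \frac{3m^2+m}{9d^3}\Big\},\qquad d\ge0. \tag{6}
$$

#### A.2.2 Proof of Lemma 2 in cases (a) and (b)

Start from $x_k=x$, $y_k=\mathbf 1_{\mathcal A_k}$ and $\rho_k=r$. Put
$$
y_{l+1}=a_l\circ(y_l-x_l),\qquad \rho_{l+1}=\rho_l-p_l\cdot x_l,
$$
where $x_l$ attains $V_l(\rho_l,y_l)$ for $l>k$. Consider the strategy that, at each stage $l\ge k$, pulls each arm $j$ in the pool independently with probability $x_{jl}/y_{jl}$, with $0/0=0$. By Lemma 1, its expected remaining payoff is at most $R_k(x)$.

Given all the states, the arms evolve independently under this strategy. By induction, arm $j$ is in the pool at stage $l$ with probability $y_{jl}$ and accepts at that stage with probability $p_{jl}x_{jl}$. The number $S_l$ of acceptances in stages $k,\dots,l$ is thus a sum of independent Bernoulli variables with mean $r-\rho_{l+1}$. The expected utility equals that of the fractional plan, so
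$$
Q_k(x)-R_k(x)\le\sum_{l\ge k}\gamma_l\,\mathbb E_k\Delta_l,\qquad 
\Delta_l=\mathbb E_k[(S_l-r)^+\mid h_K]-(-\rho_{l+1})^+. \tag{7}
$$

If $r\le0$, then $\Delta_l=0$. Otherwise $1\le r\le q$. Condition on $h_K$ and let $m=r-\rho_{l+1}$. If $m\le r$, then $\Delta_l=\mathbb E(S_l-r)^+$. If $m>r$, then $\Delta_l=\mathbb E(r-S_l)^+$, which can only increase when $S_l$ is thinned. Thinning to mean $r$ when $m>r$ and applying (6) gives $\Delta_l\le\sqrt r/2$. This proves (a).

For (b), let $\chi=\min\{1,|\rho_{l+1}|/r\}$. Thinning to mean $2r$ when $m>2r$ and applying (6) gives $\Delta_l\le2/(r\chi^3)$. Therefore
$$
\Delta_l\le2\sqrt r\,\min\{1,(\sqrt r\chi)^{-3}\}. \tag{8}
$$

For all $i\ge k$ and $t>0$, we claim that
$$
\mathbb P\big(|\rho_{i+1}|<t|\rho_i|\ \big|\ h_{i-1}\big)\le3t/\delta .
$$
This is trivial for $t>1/2$. For $t\le1/2$, the event is empty if $\rho_i\le0$. If $\rho_i>0$, then (5) bounds its probability by $\delta^{-1}\log\frac{1+t}{1-t}\le3t/\delta$.

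By induction, $\chi$ stochastically dominates $(\delta/3)^K\Theta$, where $\Theta$ is a product of $K$ independent uniform variables. Since $-\log\Theta$ has a gamma law,
$$
\mathbb P(\Theta\le t)=t\sum_{i=0}^{K-1}\frac{\log^i(1/t)}{i!}\le t\big(1+\log(1/t)\big)^{K-1},\qquad 0<t\le1. \tag{9}
$$
Let $\tau=(3/\delta)^K/\sqrt r\ge q^{-1/2}$. By (8) and (9),
$$
\mathbb E_k\Delta_l\le2\sqrt r\int_0^1\mathbb P(\Theta<\tau w^{-1/3})\,dw\le3\sqrt r\,\tau\,(1+\log q)^{K-1}.
$$
Substituting in (7) proves (b). ∎

#### A.2.3 Smoothing and Poisson pools

Write $\Pi_b$ for a Poisson variable with mean $b$. For a vector $y$, let $\Pi_y$ have independent Poisson coordinates. If $\xi\in[0,1]$ has mean $b$ and $\varphi$ is concave and Lipschitz on $[0,\infty)$, then
$$
\mathbb E\varphi(\xi)\ge\mathbb E\varphi(\Pi_b). \tag{10}
$$
This classical comparison holds because $\varphi$ lies above its chord through $0$ and $1$ on $[0,1]$, and lies on or below that line at all nonnegative integers.

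**Lemma 3.** *Let $m\ge0$ be a random variable satisfying (5), and let $\Pi_m$ be Poisson with mean $m$ given $m$. For a fixed convex function $g$ on $\mathbb R$ with slopes in $[0,\Gamma]$,*
$$
\mathbb E\,g(2\Pi_m-m)-\mathbb E\,g(m)\le26\Gamma/\delta,\qquad \mathbb E\,g(\Pi_m)-\mathbb E\,g(m)\le13\Gamma/\delta .
$$

*Proof.* The second bound follows from the first, since $g(\Pi_m)\le\frac12g(m)+\frac12g(2\Pi_m-m)$.

Up to an affine function, $g$ is a mixture of the functions $x\mapsto(x-t)^+-(-t)^+$ with total mass at most $\Gamma$. By (5), the law of $m$ on $(0,\infty)$ has density at most $1/(\delta m)$, and $m=0$ contributes nothing. It suffices to show, for every real $t$, that
$$
\int_0^\infty\frac{J(m)}m\,dm\le26,\qquad J(m)=\mathbb E(2\Pi_m-m-t)^+-(m-t)^+ .
$$
With $d=|m-t|$, we have $J(m)=2\,\mathbb E(\pm(\Pi_m-m)-d/2)^+$ for one of the two signs. Hence (6) gives
$$
J(m)/m\le\min\{2,\ m^{-1/2},\ (6m+2)/d^3\}.
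$$

Let $w=\sqrt{1+t^+}$. Since $m\le t^++d$, the region $d\ge w$ contributes at most
$$
2\int_w^\infty\frac{6w^2+6v}{v^3}\,dv\le18.
$$
The region $d<w$ has length at most $2w$. If $w\le2$, it contributes at most $8$. If $w>2$, then $m\ge w^2-1-w\ge w^2/4$ on this region, and it contributes at most $4$. ∎

**Lemma 4.** *Under (C1) and (C2), for all $k\le K+1$, $r\in\mathbb R$ and $y\ge0$,*
$$
\mathbb E\,V_k(r,\Pi_y)\ge V_k(r,y)-13(K-k+1)\Gamma/\delta,
$$
*where the expectation is over $\Pi_y$.*

*Proof.* The case $k=K+1$ is trivial. Let $x$ attain $V_k(r,y)$, and put $m=p_k\cdot x$ and $y'=a_k\circ(y-x)$. Write $\Pi_y=\Pi_x+\Pi_{y-x}$ with independent summands. The action $\Pi_x$ is feasible at $(r,\Pi_y)$, so
$$
\mathbb E\,V_k(r,\Pi_y)\ge\mathbb E_k\big[(u\circ p_k)\cdot x+W_k(r-p_k\cdot\Pi_x,\ a_k\circ\Pi_{y-x})\big].
$$

Given $\omega_k$, thin the two summands with probabilities $p_k$ and $a_k$. By Jensen's inequality, the expectation of the last term is at least $\mathbb E_kW_k(r-\Pi_m,\Pi_{y'})$, where $\Pi_m$ and $\Pi_{y'}$ are independent given $\omega_k$.

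By induction, replacing $\Pi_{y'}$ with $y'$ costs at most $13(K-k)\Gamma/\delta$. Now condition on $z_k$. By (C2) and Lemma 1, the function $g(t)=-W_k(r-t,y')$ does not depend on $s_k$. By Lemma 3, replacing $\Pi_m$ with $m$ costs at most $13\Gamma/\delta$ more. What remains is $Q_k(x;r,y)=V_k(r,y)$. ∎

#### A.2.4 Proof of Lemma 2 in case (c)

Condition on $\omega_k$. Let $I_j$ indicate that arm $j$ accepts, and let $Y_j$ indicate that it belongs to $\mathcal A_{k+1}$. The pairs $(I_j,Y_j)$ are independent across $j$, and $I_jY_j=0$. Put
$$
b_j=\mathbb EI_j=p_{jk}x_j,\qquad m=\sum_jb_j,\qquad y'=\mathbb EY=a_k\circ(\mathbf 1_{\mathcal A_k}-x).
$$

**Step 1: Separating the quota from the pool.** Take independent fair coins $c_j\in\{0,1\}$ and define
$$
Y'_j=c_jY_j,\qquad Z_j=I_j-b_j+(2c_j-1)b_jY_j .
$$
Given $(I,Y)$, the pair $(Z_j,2Y_j')$ has mean $(I_j-b_j,Y_j)$. By Jensen's inequality,
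$$
\mathbb E\,W_k\Big(r-\sum_jI_j,\ Y\Big)\ge\mathbb E\,W_k\Big(r-m-\sum_jZ_j,\ 2Y'\Big). \tag{11}
$$
If $Y_j'=1$, then $I_j=0$ and so $Z_j=0$. Since $\mathbb EZ_j=0$, it follows that $\mathbb E[Z_j\mid Y'_j=0]=0$ as well.

**Step 2: Passing to Poisson variables.** The variable $\xi_j=b_j+Z_j/2$ takes values in $\{0,\,b_j/2,\,b_j,\,(1+b_j)/2\}\subseteq[0,1]$. Given $Y'$, the $\xi_j$ are independent, and by Step 1 their means are $b_j$. The first argument on the right of (11) equals $r+m-2\sum_j\xi_j$.

Apply (10) to each $\xi_j$ in turn, conditionally on $Y'$. The resulting Poisson variables are independent of $Y'$. Then apply (10) to each $Y_j'$. The right side of (11) is therefore at least
$$
\mathbb E\,W_k\big(r+m-2\Pi_m,\ 2\Pi_{y'/2}\big),
$$
with $\Pi_m$ and $\Pi_{y'/2}$ independent.

**Step 3: Removing the noise.** For every real $\rho$, homogeneity and Lemma 4 give
$$
\mathbb E\,V_{k+1}(\rho,2\Pi_{y'/2})=2\,\mathbb E\,V_{k+1}(\rho/2,\Pi_{y'/2})\ge V_{k+1}(\rho,y')-26(K-k)\Gamma/\delta .
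$$
The same inequality holds for $W_k$, whose penalty term does not involve the pool. Finally, average over $s_k$ given $z_k$ and apply Lemma 3 to $g(t)=-W_k(r-t,y')$. This replaces $r+m-2\Pi_m$ with $r-m$ at a cost of at most $26\Gamma/\delta$. The utility terms in $Q_k(x)$ and $R_k(x)$ agree, so averaging over $z_k$ proves (c). ∎

#### A.2.5 Main proof of Theorem 1

The first assertion follows from Lemma 1 and its proof. Write $V_k=V_k(r_k,\mathbf 1_{\mathcal A_k})$. Let $x^*$ attain $V_k$, and let $X$ have independent Bernoulli coordinates with mean $x^*$. If $\mathcal B_k$ minimizes (3), Lemma 2 gives
$$
Q_k(\mathbf 1_{\mathcal B_k})\ge\mathbb E\,Q_k(X)\ge\mathbb E\,R_k(X)=R_k(x^*)\ge V_k-\epsilon_k .
$$
A second application gives $R_k(\mathbf 1_{\mathcal B_k})\ge V_k-2\epsilon_k$.

The quantity $R_k$ is the expected stage payoff plus the expected value of $V_{k+1}$. For a strategy that uses pull probabilities $x_k$ at stage $k$, telescoping therefore yields
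$$
V-\mathcal U(\sigma)=\sum_{k=1}^K\mathbb E\big[V_k-R_k(x_k)\big]. \tag{12}
$$
With $x_k=\mathbf 1_{\mathcal B_k}$, the gap is at most $2\sum_k\epsilon_k$. This is the stated bound in each case. ∎

### A.3 Proof of Theorem 2

#### A.3.1 Lower bounds on the gap

Let the $s_k$ be independent and uniform, and put $\rho_k=q\prod_{l<k}\delta(1-s_l)$. There are $K$ groups of $2q$ arms, all with utility $1$, and there are no departures. Arms of group $k$ accept only at stage $k$, with probability
$$
\rho_k(1-\delta+\delta s_k)/(2q)\le1/2.
$$
Condition (C1) holds.

Given the states, draw every arm's answer in advance, and let $N$ count the arms that would accept. Its conditional mean is $q-\rho_{K+1}\le q$. Pulling each group at its own stage incurs no penalty in (2), so $V\ge\mathbb EN$. Since $\gamma_K\ge1$, every strategy earns at most $\min\{N,q\}$. The gap is thus at least $\mathbb E(N-q)^+$.

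Condition on states with $\rho_{K+1}\le\sqrt q/16$. Then $Z=N-(q-\rho_{K+1})$ has mean zero, variance $\nu^2\ge q/4\ge1$, and fourth moment at most $3\nu^4+\nu^2\le4\nu^4$. Hölder's inequality gives $\mathbb E|Z|\ge\nu^3/(\mathbb EZ^4)^{1/2}\ge\nu/2$. Hence, for such states,
$$
\mathbb E(N-q)^+\ge\nu/4-\rho_{K+1}\ge\sqrt q/16.
$$
With $\Theta$ as in (9), every strategy therefore has gap at least
$$
\frac{\sqrt q}{16}\ \mathbb P\Big(\Theta\le\frac1{16\delta^K\sqrt q}\Big). \tag{13}
$$

If $q\ge\delta^{-4K}$, the last term of the sum in (9) shows that (13) is at least $\delta^{-K}(\frac14\log q)^{K-1}/(256(K-1)!)$.

For the other assertion, keep only the first group. Then (C2) holds, and the same argument gives (13) with $K=1$, which equals $\min\{\sqrt q/16,\,1/(256\delta)\}$. ∎

#### A.3.2 Computational hardness

**Step 1: The market.** Take a 3-CNF formula with $d$ variables and $c$ clauses. Set
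$$
D=5d+c,\qquad L=\lceil4/\varepsilon\rceil,\qquad q=M=D^{2L},\qquad \delta=1/(D^2\sqrt M).
$$
Each literal $\ell$ has a group $G_\ell$ of $M$ arms with utility $3/2$. There are also $M$ *fillers* with utility $1$. There are no departures. The $s_k$ are independent and uniform, and $p_{jk}=\bar p_{jk}(z_1)(1-\delta+\delta s_k)$. The variable $z_1$ is uniform on the following $D$ scenarios, and $\bar p$ vanishes except as listed.

- *Early scenario*, one per literal $\ell$: at stage 1, $\bar p=1/6$ on $G_\ell$.
- *Noisy scenario*, one per literal $\ell$: at stage 2, $\bar p=1/2$ on $G_\ell$ and $\bar p=1$ on the fillers.
- *Covering scenario*, one per set $F$ of literals that is a clause or a complementary pair: at stage 2, $\bar p=1$ on $G_\ell$ for all $\ell\in F$.

This market has polynomial size and satisfies (C1) and (C2).

**Step 2: The value of a first-stage set.** Suppose that $w_\ell$ arms of $G_\ell$ are left for stage 2. Pulling fillers at stage 1 can only lower the value, so assume that none is pulled. For the moment, replace $p$ with $\bar p$.

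An early scenario pays $(M-w_\ell)/4$. A covering scenario pays $\frac32\min\{M,\sum_{\ell\in F}w_\ell\}$ under optimal play. In a noisy scenario, pulling $b\le w_\ell$ arms of $G_\ell$ and $f$ fillers pays
$$
\tfrac32S+f-2(S+f-M)^+=M+S/2-|S+f-M|,\qquad S\sim\mathrm{Bin}(b,1/2).
$$
Let $\kappa=1/\sqrt{2\pi}$. The point $b/2$ is a median of $S$, and de Moivre's mean deviation formula with Stirling's approximation gives $\mathbb E|S-b/2|=\kappa\sqrt b+O(1)$. Rounding $f$ to an integer costs at most $1/2$. Since $b/4-\kappa\sqrt b$ increases for $b\ge1$, the optimal payoff is $M+w_\ell/4-\kappa\sqrt{w_\ell}+O(1)$.

In each scenario, all acceptances occur in one stage and involve at most $3M$ arms. By coupling, restoring $p$ changes the scenario's value by $O(M\delta)$. When we sum over scenarios, the terms $\pm w_\ell/4$ cancel. Thus, as $D\to\infty$, $D$ times the value of the first-stage set equals a constant minus
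$$
H(w)=\kappa\sum_\ell\sqrt{w_\ell}+\frac32\sum_F\Big(M-\sum_{\ell\in F}w_\ell\Big)^+,
$$
up to a uniform error $O(d+DM\delta)=o(\sqrt M)$.

**Step 3: Reading off an assignment.** A complementary pair with counts $w,w'$ contributes
$$
\kappa(\sqrt w+\sqrt{w'})+\tfrac32(M-w-w')^+\ge\kappa\sqrt M+\kappa(2-\sqrt2)\sqrt{\min\{w,w'\}} .
$$
Here we used $\sqrt w+\sqrt{w'}-\sqrt{w+w'}\ge(2-\sqrt2)\sqrt{\min\{w,w'\}}$ and $\sqrt M-\sqrt t\le(M-t)^+$.

Suppose that the formula is satisfiable. Keeping exactly the groups of the true literals gives $H=\kappa d\sqrt M$. Now let $w$ be arbitrary. If $\{\ell:w_\ell\ge M/6\}$ contains a complementary pair, then $H(w)\ge\kappa d\sqrt M+\sqrt M/11$. If this set misses a clause, then $H(w)\ge\kappa d\sqrt M+3M/4$. Otherwise the set extends to a satisfying assignment.

For large $D$, any first-stage set that does not reveal a satisfying assignment therefore incurs regret at least $\sqrt M/(12D)$. Our choice of $L$ gives $q^{1/2-\varepsilon}+\delta^{-1+\varepsilon}\le2\sqrt M/D^2$. By Markov's inequality, an algorithm with the stated regret finds a satisfying assignment with probability at least $1/2$ for large $D$. The assignment can be verified, so $\mathrm{NP}=\mathrm{RP}$. ∎

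### A.4 Proof of Theorem 3 and of (4)

Let $\hat Q_k,\hat V_k$ be defined by (2) with $\hat p,\hat a$. For $0\le x\le y\le\mathbf 1$, the Lipschitz bounds of Lemma 1 give
$$
|\hat Q_k-Q_k|\le\sum_j\mathbb E_k\big[(2+\Gamma)|\hat p_{jk}-p_{jk}|+2|\hat a_{jk}-a_{jk}|\big]+\sup|\hat V_{k+1}-V_{k+1}|,
$$
where the supremum is over histories, quotas and pools in $[0,1]^n$. By induction, $|\hat Q_k-Q_k|\le(2+\Gamma)\mathcal E$. Lemma 2 now yields $R_k(\hat x)\ge V_k-2(2+\Gamma)\mathcal E-\epsilon_k$, and (12) proves the first assertion.

For the second, let $G=2nK^2$ and $\hat a=a$, and obtain $\hat p_{jk}$ by replacing $s_k$ with $\lfloor Gs_k\rfloor/G$. Since $p_{jk}$ is nondecreasing in $s_k$, we have $\mathcal E\le nK/G=1/(2K)$. The scenario tree now has $O(KDG^K)$ nodes. Program (2) becomes a linear program with pull and pool variables for each arm and node, and quota and overflow variables for each node.

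For (4), let $F_k$ and $\hat F_k$ be the true and empirical distribution functions of $\theta_k$. Take $p_{jk}=\pi_k(F_k^{-1}(s_k),v_j)$ and $\hat p_{jk}=\hat\pi_k(\hat F_k^{-1}(s_k),v_j)$. A point $t$ lies between the two quantiles with probability $|\hat F_k(t)-F_k(t)|$. Hence
$$
\mathbb E|\hat p_{jk}-p_{jk}|\le\zeta+\int|\hat F_k(t)-F_k(t)|\,\pi_k(dt,v_j)\le\zeta+\|\hat F_k-F_k\|_\infty .
$$
The inequality $\mathbb P(\|\hat F_k-F_k\|_\infty>t)\le2e^{-2Tt^2}$ of [10] and a union bound over $k$ give (4). ∎

### A.5 Proof of Proposition 2

Extend $W_k$ to all $y\in\mathbb R^n$ by
$$
\overline W(r,y)=\sup_{y'\ge0}\Big[W_k(r,y')-2\sum_j(y'_j-y_j)^+\Big].
$$
By Lemma 1, this is a finite concave extension with the same monotonicity and Lipschitz bounds. It makes $Q_k$ finite and concave on $\mathbb R^n$. At the maximizer $x$ there is thus a supergradient $g$ such that, for $j\in\mathcal A_k$, $g_j>0$ implies $x_j=1$ and $g_j<0$ implies $x_j=0$.

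Every supergradient of the expectation of a finite, integrable, concave integrand is the expectation of a measurable selection of supergradients [12]. Hence
$$
g_j=\mathbb E\big[(u_j-\lambda(s_k))p_{jk}-a_{jk}\tilde\mu_j(s_k)\big],
$$
where $(\lambda,\tilde\mu)\in[0,\Gamma]\times[0,2]^n$ is a supergradient of $\overline W$ at $\big(r_k-p_k\cdot x,\ a_k\circ(\mathbf 1_{\mathcal A_k}-x)\big)$. Setting $\mu_j=\mathbb E\tilde\mu_j$ gives the stated index.

The first argument of $\overline W$ is strictly decreasing in $s_k$ and the second is constant, so $\lambda$ is nondecreasing. Two nondecreasing functions of $s_k$ have nonnegative covariance. The standard deviations of $p_{jk}$ and $\lambda$ are at most $\beta_{jk}$ and $\Gamma/2$, so the Cauchy–Schwarz inequality gives the upper bound. ∎
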